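\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\allowdisplaybreaks

\title[Sharp Training Complexity of PINNs for Bellman Equations]{Dimension-Free Stability and Sharp Training Complexity of Physics-Informed Neural Networks for Fully Nonlinear Bellman Equations}
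\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We analyze projected stochastic gradient descent for physics-informed neural networks for Hamilton--Jacobi--Bellman equations in which the control acts on the diffusion. Suppose that the solution is well approximated in a ball of the neural tangent space. We show that a shallow network of width $\widetilde{\mathcal O}(\mathrm{poly}(d)/\eps^2)$, trained on a one-sided residual loss at uniformly drawn points, reaches $L^1$ error $\eps$ after $(d/\eps)^{\mathcal O(\kappa)}$ steps. Here $\kappa$ bounds the log-determinant divergence of the diffusion matrices from the identity and the relative size of the drift. It is independent of the dimension $d$ for volatility controls of bounded rank and strength, and no Cordes or smallness condition is needed. We also show that every algorithm needs $(d/\eps)^{\Omega(\kappa)}$ evaluations of the data in the worst case. The main ingredient is a new estimate of Aleksandrov--Krylov type, which holds in $L^q$ for all $q\ge300\kappa$ with a constant that does not depend on $d$.
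\end{abstract}
\maketitle

\section{Introduction}

Hamilton--Jacobi--Bellman equations describe the value functions of stochastic control problems. Their dimension is the number of state variables, which quickly puts them out of reach of grids. They are among the main motivations for the deep Galerkin method~\cite{SS18} and for high-dimensional physics-informed neural networks (PINNs)~\cite{RPK19}. When the control acts on the volatility, the equation is fully nonlinear.

The hope behind these methods is that an equation can be solved at a cost polynomial in the dimension once its solution is well represented by the network. Nie\ss{}en and M\"uller~\cite{NM25} obtained an optimization guarantee of this kind for the Poisson equation. They consider a network of fixed width that sees new collocation points at every step, and they bound its loss with constants polynomial in $d$. Linearity enters their analysis twice. It makes the loss convex in function space, and it provides the regularity estimate that turns a small loss into a small error.

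For Bellman equations, convexity can be recovered from Perron's characterization of the solution. The second point is the real obstacle. The optimally controlled process is unknown, and it may spend its time in a region that the collocation points never visit. The classical tool against this is the Aleksandrov--Bakelman--Pucci estimate, which measures the residual in $L^d$. With that estimate, a residual of order one can only be neglected on sets of relative volume about $\eps^d$, and the curse of dimensionality returns. In this work, we identify the quantity that replaces $d$.

\subsubsection*{Contributions}
For a positive definite matrix $A\in\R^{d\times d}$, let
\[
\D(A)\coloneqq\tr A-d-\log\det A\ge0 .
\]
Let $\kappa\ge1$ bound $\D$ on the diffusion matrices of the equation, as well as the drift in the sense of Assumption~\ref{ass:pde}. We prove the following.
\begin{itemize}
\item For every $q\ge300\kappa$, the $L^q$ error is bounded by the $L^q$ norm of the residual, see Theorem~\ref{thm:stability}. The constant depends neither on the dimension nor on the modulus of continuity of the coefficients. This estimate does not involve neural networks.
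\item Projected stochastic gradient descent on a one-sided loss reaches error $\eps$ in $(d/\eps)^{\mathcal O(\kappa)}$ steps, see Theorem~\ref{thm:overall} and Corollary~\ref{cor:cost}. The result covers viscosity solutions on general $C^2$ domains, under an approximation hypothesis of the same type as in~\cite{NM25}.
\item Under the same hypothesis, no algorithm succeeds with fewer than $(d/\eps)^{c\kappa}$ evaluations of the data, see Theorem~\ref{thm:lower}. Hence the exponent is optimal up to an absolute factor.
\end{itemize}
To our knowledge, this is the first training guarantee that is polynomial in the dimension for fully nonlinear equations without a smallness condition on the control of the diffusion. The numerical constants are far from optimized.

\subsubsection*{Related works}
For linear equations and a fixed set of collocation points, over-parameterized PINNs converge at a linear rate~\cite{GGN23,JW25}. Global convergence for a class of nonlinear equations is shown in~\cite{SSC26} by passing to the infinite-width limit, and second-order optimizers are studied in this limit in~\cite{RSS26}. We take the network, the projection and the Lyapunov drift argument from~\cite{NM25}, which builds on~\cite{JT20}. Multilevel Picard methods avoid the curse of dimensionality for semilinear equations~\cite{HJKNW20}.

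Maximizing over subsolutions is the linear programming approach to control~\cite{FV89,dFVR03}, and our loss is a penalized form of it. The guarantee of~\cite{dFVR04} for sampled constraints uses a sampling law that depends on the optimal policy. We show that for diffusions the uniform law suffices, and we determine the price.

Among the classical estimates, Aleksandrov's needs $q\ge d$, see~\cite[Chapter 9]{GT01} and \cite[Chapter 2]{Kry80}. The improvements in~\cite{FS84,Esc93} lower this to an exponent between $d/2$ and $d$. An $L^2$ theory is available under the Cordes condition, which requires a multiple of each diffusion matrix to lie at Frobenius distance less than one from the identity~\cite{SS14}. Pucci's examples~\cite{Puc66} show that it cannot hold in general. The instability of $L^2$ losses for high-dimensional Hamilton--Jacobi--Bellman equations was pointed out in~\cite{WLHW22}.

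The use of a Monge--Amp\`ere solution as a barrier for all controls at once goes back to Krylov~\cite{Kry80}, and Serre~\cite{Ser18} uses periodic solutions for related integrability estimates. Our addition is a dimension-free $L^2$ bound on the defect of such a barrier, which allows the construction to be iterated. The lower bound uses nearly orthogonal hidden directions, as do lower bounds for planning with linearly realizable value functions~\cite{WAS21}.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $\norm{A}$ for the spectral norm, $A:H=\tr(AH)$ and $t_\pm=\max\{\pm t,0\}$. The second-order jet of $u$ is $Ju=(u,\nabla u,D^2u)$. The uniform probability measures on $\Omega$ and $\partial\Omega$ are $\rho$ and $\rho_\partial$, and $\norm{\cdot}_{\infty(X)}$ is the supremum norm on $X$. A \emph{polynomial constant} is a number bounded by a universal polynomial in the quantities
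\[
d,\quad a,\quad p,\quad \sigma_*,\quad c_\Omega,\quad 1/r_\Omega,\quad c_\B,\quad 1/\gamma
\]
introduced below. The letter $P$ denotes such a constant and may change from line to line.

\section{Preliminaries on PINNs for Bellman Equations}

Let $d\ge2$ and let $\Omega\subset\{|x|\le c_\Omega\}\subset\R^d$ be a $C^2$ domain that satisfies the interior and exterior ball conditions with radius $r_\Omega\le1$. For a compact metric space $\mathcal A$ of controls, we consider
\begin{equation}\label{eq:bellman}
\B[u]\coloneqq\max_{\alpha\in\mathcal A}\,(L_\alpha u-f_\alpha)=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $L_\alpha u=-A_\alpha(x):D^2u-b_\alpha(x)\cdot\nabla u+c_\alpha(x)u$. Throughout, $u^*\in C(\overline\Omega)$ is a viscosity solution. This means that $u^*$ vanishes on $\partial\Omega$, that $\B[\phi](x)\ge0$ whenever $\phi\in C^2$ touches $u^*$ from below at $x\in\Omega$, and that $\B[\phi](x)\le0$ whenever it touches from above.

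For $\kappa\ge1$ and $\gamma>0$ we set
\[
\mathcal C(\kappa,\gamma)\coloneqq\{(A,b,c)\mid A=A^T\succ0,\ \D(A)\le\kappa,\ |b|^2\le\kappa\gamma,\ c\ge\gamma\}.
\]

\begin{assumption}\label{ass:pde}
The coefficients are continuous on $\overline\Omega\times\mathcal A$, with $c_\alpha\ge0$ and $|A_\alpha|+|b_\alpha|+c_\alpha+|f_\alpha|\le c_\B$. There is $\zeta\in C^2(\overline\Omega)$ with $1\le\zeta\le2$ such that
\begin{equation}\label{eq:triple}
\Big(A_\alpha,\ b_\alpha+\frac{2A_\alpha\nabla\zeta}{\zeta},\ \frac{L_\alpha\zeta}{\zeta}\Big)(x)\in\mathcal C(\kappa,\gamma)\qquad\text{for all }x\in\overline\Omega,\ \alpha\in\mathcal A.
\end{equation}
\end{assumption}

\begin{rem}[Size of $\kappa$]
Let $\D(A_\alpha)\le K$ and $|b_\alpha|\le b_*$.
\begin{enumerate}
\item If the problem is discounted, $c_\alpha\ge\gamma$, we take $\zeta=1$ and $\kappa=\max\{1,K,b_*^2/\gamma\}$.
\item Without discount, divide $L_\alpha$ and $f_\alpha$ by $\tr A_\alpha/d$. This preserves the solutions and does not increase $\D(A_\alpha)$. If afterwards $b_*c_\Omega\le d/2$, we can take
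\[
\zeta=2-|x|^2/c_\Omega^2,\qquad\gamma=d/(2c_\Omega^2),\qquad\kappa=128(1+K)+4b_*^2c_\Omega^2/d,
\]
because $\norm{A_\alpha}\le\min\{d,2+2K\}$ by Lemma~\ref{lem:matrix} below. This includes the Poisson equation.
\item If at most $r$ eigenvalues of $A_\alpha(x)$ differ from one and these lie in $[1/\Lambda,\Lambda]$, we can take $K=r\Lambda$. The eigenvectors may depend on $x$ and $\alpha$ in any continuous way, so there is no reduction to $r$ variables. In comparison, the Cordes condition already fails for $I+2nn^T$ with $|n|=1$ and $d\ge4$.
\end{enumerate}
\end{rem}

\subsubsection*{The physics-informed loss}
The map $u\mapsto\B[u](x)$ is convex, but its square is not. We therefore penalize only the positive part of the residual, beyond a tolerance $\tau\in(0,1]$:
\[
E_\tau(u)\coloneqq\int_\Omega(\B[u]-\tau)_+^2\dd\rho+\int_{\partial\Omega}(u-\tau)_+^2\dd\rho_\partial .
\]
To select the largest subsolution, we train on $E_\tau(u)-\beta\int u\dd\rho$ with a small $\beta>0$.

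\subsubsection*{Neural network model and training algorithm}
We use the model of~\cite{NM25} with a bias. For $\tilde x=(x,1)$ and even $m$, let
\[
F(x;\theta)\coloneqq\frac1{\sqrt m}\sum_{i=1}^m s_i\,\sigma(\theta_i\cdot\tilde x),\qquad\theta_i\in\R^{d+1}.
\]
For $i\le m/2$, the weights $\theta_i(0)=\theta_{i+m/2}(0)$ are drawn independently from $\mathcal N_a$, the standard normal law conditioned on $[-a,a]^{d+1}$. The signs $s_i=-s_{i+m/2}\in\{\pm1\}$ stay fixed, so $F(\cdot;\theta(0))=0$. We write $\pi_\Theta$ for the Euclidean projection onto the convex set
\[
\Theta\coloneqq\{\theta\mid|\theta_i-\theta_i(0)|\le p/\sqrt m\text{ for all }i\}.
\]

\begin{assumption}\label{ass:sigma}
The activation is $C^4$ and $\norm{\sigma^{(j)}}_{\infty(\R)}\le\sigma_*$ for $j=1,\dots,4$.
\end{assumption}

Assumptions~\ref{ass:pde} and~\ref{ass:sigma} are in force from now on. We abbreviate $F_t=F(\cdot;\theta(t))$.

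\begin{algorithm}[h]
\caption{Projected stochastic gradient descent for \eqref{eq:bellman}}\label{alg}
\begin{algorithmic}
\Require radius $p$, tolerance $\tau$, confidence $\delta\in(0,1)$, number of steps $T\ge\log(e/\delta)$
\State $\eta=T^{-1/2}$, \ $\beta=(\log(e/\delta)/T)^{1/4}$
\For{$t=0,\dots,T-1$}
\State draw fresh points $x_t\sim\rho$ and $y_t\sim\rho_\partial$
\State choose $\alpha_t$ attaining the maximum in $\B[F_t](x_t)$
\State $g_t=2(\B[F_t](x_t)-\tau)_+\nabla_\theta L_{\alpha_t}F_t(x_t)+2(F_t(y_t)-\tau)_+\nabla_\theta F_t(y_t)-\beta\nabla_\theta F_t(x_t)$
\State $\theta(t+1)=\pi_\Theta(\theta(t)-\eta g_t)$
\EndFor
\State \Return $\hat\theta=\frac1T\sum_{t<T}\theta(t)$
\end{algorithmic}
\end{algorithm}

A step of Algorithm~\ref{alg} takes two samples, $\mathcal O(md^2)$ arithmetic operations, and one pointwise maximization over the controls, for which we fix a measurable selection. This maximization is part of any evaluation of the residual.

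\section{Optimization Guarantee for Projected SGD}

In this section, we show that the iterates are on average almost subsolutions whose mean is almost as large as that of $u^*$.

\subsection{The Neural Tangent Class}
As in~\cite{NM25}, we compare with functions that have a bounded transport mapping:
\[
\mathcal F^p\coloneqq\Big\{v(x)=\E_{\vartheta\sim\mathcal N_a}\big[\sigma'(\vartheta\cdot\tilde x)\,\tilde x\cdot\mathsf v(\vartheta)\big]\ \Big|\ \sup_\vartheta|\mathsf v(\vartheta)|\le p\Big\}.
\]
The approximation error is $\eps_p\coloneqq\inf_{v\in\mathcal F^p}\eps(v)$, where
\[
\eps(v)\coloneqq\norm{\B[v]_+}_{\infty(\Omega)}+\norm{v_+}_{\infty(\partial\Omega)}+\norm{v-u^*}_{L^1(\rho)}.
\]
No derivatives of $u^*$ appear in this definition. If $u^*\in C^2(\overline\Omega)$, then
\begin{equation}\label{eq:epsC2}
\eps(v)\le(2+c_\B)\norm{J(v-u^*)}_{\infty(\overline\Omega)} .
\end{equation}
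In particular, $\eps_p=0$ in the realizable case $u^*\in\mathcal F^p$.

\subsection{Linearization and Approximation Errors}
The following lemmas are versions for the full jet, uniform in $x$, of estimates in~\cite{NM25}. They are proved in the appendix.

\begin{lem}[Linearization error]\label{lem:lin}
For $\theta,\theta'\in\Theta$ and $x\in\overline\Omega$, we have $|JF(x;\theta)|\le P$, $\norm{\nabla_\theta JF(x;\theta)}\le P$ and
\[
|JF(x;\theta')-JF(x;\theta)-\nabla_\theta JF(x;\theta)(\theta'-\theta)|\le P/\sqrt m .
\]
\end{lem}

\begin{lem}[Approximation error]\label{lem:app}
Let $v\in\mathcal F^p$. With probability at least $1-\delta$ over the initialization, there is $\bar\theta\in\Theta$ with
$\norm{JF(\cdot;\bar\theta)-Jv}_{\infty(\overline\Omega)}\le P\sqrt{\log(m/\delta)/m}$.
\end{lem}

\subsection{Finite-Time Bound}

\begin{thm}[Performance of projected SGD]\label{thm:opt}
There are polynomial constants $C_1,C_2\ge2$ with the following property. If
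\begin{equation}\label{eq:tau}
\eps_p+C_1\sqrt{\frac{\log(m/\delta)}m}<\tau\le1,
\end{equation}
then with probability at least $1-2\delta$,
\[
\frac1T\sum_{t<T}E_\tau(F_t)\le C_2\beta\qquad\text{and}\qquad\frac1T\sum_{t<T}\int(u^*-F_t)\dd\rho\le\tau+C_2\beta .
\]
\end{thm}

The first bound contains no term in $m$ or $\eps_p$, because the tolerance absorbs both. This matters since we will later raise it to a small power.

\begin{proof}
For fixed $v\in\mathcal F^p$, Lemmas~\ref{lem:lin} and~\ref{lem:app} show that with probability at least $1-\delta$,
\begin{equation}\label{eq:key}
\big|\nabla_\theta JF(x;\theta)(\theta-\bar\theta)-\big(JF(x;\theta)-Jv(x)\big)\big|\le\eps_m\coloneqq C_0\sqrt{\frac{\log(m/\delta)}m}
\end{equation}
for all $x\in\overline\Omega$ and $\theta\in\Theta$, with a polynomial constant $C_0\ge2$. Set $C_1=(1+c_\B)C_0$. By~\eqref{eq:tau}, we can choose $v$ independently of the initialization with $\eps(v)+(1+c_\B)\eps_m\le\tau$.

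\smallskip\noindent\textbf{Lower bounding the drift.}
The control $\alpha_t$ is optimal for $F_t$ and admissible for $v$. Hence~\eqref{eq:key} gives
\begin{align*}
\nabla_\theta L_{\alpha_t}F_t(x_t)\cdot(\theta(t)-\bar\theta)
&\ge(L_{\alpha_t}F_t-f_{\alpha_t})(x_t)-(L_{\alpha_t}v-f_{\alpha_t})(x_t)-c_\B\eps_m\\
&\ge\B[F_t](x_t)-\B[v](x_t)-c_\B\eps_m\ \ge\ \B[F_t](x_t)-\tau .
\end{align*}
In the same way, $\nabla_\theta F_t(y_t)\cdot(\theta(t)-\bar\theta)\ge F_t(y_t)-\tau$. Therefore $g_t\cdot(\theta(t)-\bar\theta)\ge X_t-\beta\eps_m$, where
\[
X_t\coloneqq2(\B[F_t](x_t)-\tau)_+^2+2(F_t(y_t)-\tau)_+^2+\beta(v-F_t)(x_t).
\]

\noindent\textbf{Summing the drift.}
We have $|g_t|\le P$, $|X_t|\le P$ and $|\theta(0)-\bar\theta|\le p$. The projection is nonexpansive and fixes $\bar\theta$, so
\[
|\theta(t+1)-\bar\theta|^2\le|\theta(t)-\bar\theta|^2-2\eta(X_t-\beta\eps_m)+\eta^2P .
\]
Summation yields $\frac1T\sum_tX_t\le P/\sqrt T+\beta\eps_m$. Given the past, the expectation of $X_t$ is $2E_\tau(F_t)+\beta\int(v-F_t)\dd\rho$. By the Azuma--Hoeffding inequality, outside a further event of probability $\delta$,
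\[
\frac1T\sum_{t<T}\Big(2E_\tau(F_t)+\beta\int(v-F_t)\dd\rho\Big)\le P\beta^2+\beta\eps_m .
\]
The first claim follows from $|v|,|F_t|\le P$ and $\beta\le1$. For the second, drop $E_\tau\ge0$, divide by $\beta$ and use $\int(u^*-v)\dd\rho+\eps_m\le\tau$.
\end{proof}

\section{A Dimension-Free Stability Estimate}

We now prove the estimate that takes the place of linear regularity theory.

\begin{thm}[Stability]\label{thm:stability}
For every $q\in[300\kappa,\infty)$ and every $u\in C^2(\overline\Omega)$,
\[
\norm{(u-u^*)_\pm}_{L^q(\rho)}\le\frac{48}\gamma\,\norm{\B[u]_\pm}_{L^q(\rho)}+2\norm{u_\pm}_{\infty(\partial\Omega)} .
\]
\end{thm}

We construct a single function that is a supersolution for all operators in $\mathcal C(\kappa,\gamma)$. To this end, set
\[
\mathcal M_\gamma\psi(x)\coloneqq\inf_{(A,b,c)\in\mathcal C(\kappa,\gamma)}\big(-A:D^2\psi(x)-b\cdot\nabla\psi(x)+c\,\psi(x)\big).
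\]
On nonnegative functions this operator is superadditive and positively homogeneous, and $\mathcal M_\gamma1=\gamma$. A Monge--Amp\`ere equation will give a solution of $\mathcal M_1\psi\ge h$ up to a defect. The defect is half as large as $h$ in $L^\infty$ and at most $e^{\mathcal O(\kappa)}$ times as large in $L^2$. It therefore contracts in $L^q$ once $q$ is a large multiple of $\kappa$.

\subsection{An Approximate Barrier}

\begin{lem}\label{lem:matrix}
Every positive definite $H$ satisfies $\max\{1,\norm H\}\le2+2\D(H)$. If also $\D(A)\le\kappa$, then
\begin{equation}\label{eq:matrix}
\log\det H-A:(H-I)\le\kappa\min\big\{1,8\sqrt{\D(H)}\big\}.
\end{equation}
\end{lem}

\begin{proof}
The quantity $\D(H)$ is the sum of $\varphi(s)=s-1-\log s$ over the eigenvalues of $H$. We have
\[
\varphi(s)\ge\frac s2-1\qquad\text{and}\qquad\varphi(s)=\int_1^s\frac{t-1}t\dd t\ge\frac{(s-1)^2}{2\max\{1,s\}} .
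\]
This gives the first claim and $|H-I|^2\le4\D(H)(1+\D(H))$.

The inequality $\D(A^{1/2}HA^{1/2})\ge0$ says that the left side of~\eqref{eq:matrix} is at most $\D(A)\le\kappa$. This settles the case $\D(H)>1$. If $\D(H)\le1$, we also use $\log\det H\le\tr(H-I)$ to bound the left side by $|A-I||H-I|\le\sqrt8\,\kappa\sqrt{8\D(H)}$.
\end{proof}

Let $\T=\R^d/(\ell\mathbb Z)^d$ for some $\ell>0$, and let $\norm\cdot_q$ denote its Lebesgue norms. We need the following existence result.

\begin{prop}[Aubin~\cite{Aub78}, Yau~\cite{Yau78}]\label{prop:MA}
For every $h\in C^\infty(\T)$ there is $\psi\in C^\infty(\T)$ with $I-D^2\psi\succ0$ and $\log\det(I-D^2\psi)=h-\psi$.
\end{prop}

The cited theorem states that on a compact K\"ahler manifold $(X,\omega)$ of complex dimension $d$, the equation $(\omega+i\partial\bar\partial\phi)^d=e^{\phi+h}\omega^d$ has a unique smooth solution with $\omega+i\partial\bar\partial\phi>0$, for every smooth $h$. We apply it to $X=\T+i\T$ with $\omega=\frac i4\sum_j\mathrm dz_j\wedge\mathrm d\bar z_j$. By uniqueness, $\phi$ does not depend on $\operatorname{Im}z$, and $\psi=-\phi$ is the required function.

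\begin{lem}[Approximate barrier]\label{lem:barrier}
Let $h\in C(\T)$ with $0\le h\le N$, and set $M=e^{54\kappa}$. There are $\psi\in C^\infty(\T)$ and $h'\in C(\T)$ such that
\[
\mathcal M_1\psi\ge h-h',\qquad0\le\psi\le N,\qquad0\le h'\le\frac N2,\qquad\max\{\norm\psi_2,\norm{h'}_2\}\le M\norm h_2 .
\]
\end{lem}

\begin{proof}
By homogeneity we may assume $N=18\kappa$. Mollification gives a smooth $\tilde h$ with $0\le\tilde h\le N$, $\norm{\tilde h}_2\le\norm h_2$ and $|h-\tilde h|\le2\kappa$. Let $\psi$ be the function of Proposition~\ref{prop:MA} for $\tilde h$, and write
\[
H=I-D^2\psi,\qquad\lambda=\log\det H=\tilde h-\psi .
\]

\noindent\textbf{Pointwise bounds.}
At a minimum of $\psi$ we have $H\preceq I$ and hence $\psi\ge\tilde h$. At a maximum we have $H\succeq I$ and $\psi\le\tilde h$. Thus $0\le\psi\le N$ and $|\lambda|\le N$. Since $D^2\psi\preceq I$, we get $0\le\psi(x-\nabla\psi(x))\le\psi(x)-\frac12|\nabla\psi(x)|^2$, so $|\nabla\psi|^2\le2N$. Define
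\[
h'\coloneqq\kappa\min\big\{1,8\sqrt{\D(H)}\big\}+\sqrt\kappa\,|\nabla\psi|+|h-\tilde h| .
\]
Then $h'\le\kappa+6\kappa+2\kappa=N/2$. For $(A,b,c)\in\mathcal C(\kappa,1)$, Lemma~\ref{lem:matrix} gives
\[
-A:D^2\psi-b\cdot\nabla\psi+c\psi\ \ge\ A:(H-I)-\sqrt\kappa\,|\nabla\psi|+\tilde h-\log\det H\ \ge\ h-h' .
\]

\noindent\textbf{The energy estimate.}
Let $H_t=I-tD^2\psi$ and $\Gamma=\int_0^1\cof H_t\dd t$. Cofactor matrices of Hessians are divergence free, so
\begin{equation}\label{eq:div}
e^\lambda-1=\det H-1=-\operatorname{div}(\Gamma\nabla\psi).
\end{equation}
Concavity of $\log\det$ gives $\det H_t\ge e^{t\lambda}\ge e^{-N}$. Moreover $H_t\preceq\mu I$ for $\mu\coloneqq\max\{1,\norm H\}$. Since $\cof H_t=(\det H_t)H_t^{-1}$, it follows that $\Gamma\succeq e^{-N}\mu^{-1}I$. We also have
\[
e^\lambda-1=e^{-\psi}(e^{\tilde h}-1)-(1-e^{-\psi})\le e^N\tilde h-e^{-N}\psi .
\]
Testing~\eqref{eq:div} with $\psi\ge0$ therefore yields $\int\mu^{-1}|\nabla\psi|^2+\int\psi^2\le e^{2N}\norm\psi_2\norm h_2$. Hence
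\begin{equation}\label{eq:energy}
\norm\psi_2\le e^{2N}\norm h_2,\qquad\int\mu^{-1}|\nabla\psi|^2\le e^{4N}\norm h_2^2 .
\end{equation}

\noindent\textbf{Bounding the defect.}
Periodicity gives $\int(\tr H-d)=0$, and~\eqref{eq:div} gives $\int(e^\lambda-1)=0$. With $\norm\lambda_2\le2e^{2N}\norm h_2$, we obtain the dimension-free bound
\[
\int\D(H)=-\int\lambda=\int(e^\lambda-1-\lambda)\le\frac{e^N}2\norm\lambda_2^2\le2e^{5N}\norm h_2^2 .
\]
From $1\le\mu\le2+2\D(H)$ and $|\nabla\psi|^2\le2N$ we get $|\nabla\psi|^2\le2\mu^{-1}|\nabla\psi|^2+4N\D(H)$. Together with~\eqref{eq:energy}, this gives $\norm{\nabla\psi}_2^2\le9Ne^{5N}\norm h_2^2$. Altogether,
\[
\norm{h'}_2\le\big(8\sqrt2\,\kappa+3\sqrt{\kappa N}+2\big)e^{5N/2}\norm h_2\le27\kappa\,e^{45\kappa}\norm h_2\le M\norm h_2 .\qedhere
\]
\end{proof}

\subsection{The Exact Barrier}
We iterate Lemma~\ref{lem:barrier} on the dyadic layers of $h$, in the manner of the Marcinkiewicz interpolation theorem.

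\begin{prop}\label{prop:exact}
Let $q\in[300\kappa,\infty)$, $0\le h\in C(\overline\Omega)$ and $\eps'>0$. There is $0\le\Psi\in C^\infty(\R^d)$ with
\[
\mathcal M_\gamma\Psi\ge h\ \text{ in }\overline\Omega,\qquad\norm\Psi_{L^q(\rho)}\le\frac{24}\gamma\norm h_{L^q(\rho)}+\eps' .
\]
\end{prop}

\begin{proof}
The substitution $x\mapsto\sqrt\gamma\,x$ and division of $h$ by $\gamma$ reduce the claim to $\gamma=1$. Embed $\overline\Omega$ in a large torus $\T$. Since $\partial\Omega$ is a null set, $h$ has a nonnegative continuous extension to $\T$ whose $L^q$ norm exceeds $\norm h_{L^q(\Omega)}$ by arbitrarily little. It thus suffices to prove the claim on $\T$ with the norm $\norm\cdot_q$. The normalization of $\rho$ multiplies both norms by the same factor.

Fix integers $j_0<j_1$ with $h\le2^{j_1}$. For $j_0\le j\le j_1$, let $h_{j,0}=\min\{(h-2^j)_+,2^j\}$ and $V_j=|\{h>2^j\}|$. Then $h\le2^{j_0}+\sum_jh_{j,0}$. Applying Lemma~\ref{lem:barrier} to $h_{j,n}$ with $N=2^{j-n}$ defines $\psi_{j,n}$ and $h_{j,n+1}$ recursively, with
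\[
\mathcal M_1\psi_{j,n}\ge h_{j,n}-h_{j,n+1},\qquad0\le\psi_{j,n},\,h_{j,n}\le2^{j-n},\qquad\norm{\psi_{j,n}}_2^2\le M^{2n+2}\,4^jV_j .
\]
By superadditivity, the function
\[
\Psi\coloneqq\sum_{n<n_0}\sum_j\psi_{j,n}+2^{j_0}+2^{j_1+1-n_0}
\]
satisfies $\mathcal M_1\Psi\ge h$. The two constants become arbitrarily small as $j_0\to-\infty$ and $n_0\to\infty$.

To bound the double sum, we use that numbers $0\le y_j\le2^j$ satisfy
\begin{equation}\label{eq:dyadic}
\sum_jy_j\le4s,\qquad\text{where }s^q\coloneqq\sum_j2^{j(q-2)}y_j^2 .
\end{equation}
Indeed, the terms with $2^j\le s$ sum to at most $2s$. The others obey $y_j\le s\,(s/2^j)^{q/2-1}\le s^2/2^j$ and also sum to at most $2s$. We apply~\eqref{eq:dyadic} to $y_j=2^n\psi_{j,n}(x)$ and integrate. Since $\sum_j2^{jq}V_j\le2\norm h_q^q$, we find
\[
\Big\lVert2^n\sum_j\psi_{j,n}\Big\rVert_q^q\le4^q\,4^nM^{2n+2}\sum_j2^{jq}V_j\le4^q(2M)^{2n+2}\norm h_q^q .
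\]
For $q\ge300\kappa$ we have $(2M)^{2/q}\le3/2$. Hence $\norm{\sum_j\psi_{j,n}}_q\le6\,(3/4)^n\norm h_q$, and these bounds sum to $24\norm h_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let $\Psi$ be the barrier for $h=\B[u]_+$, and set
\[
W\coloneqq\zeta\,\big(\Psi+\norm{u_+}_{\infty(\partial\Omega)}+\eps'\big).
\]
By the product rule, $\phi\mapsto\zeta^{-1}L_\alpha(\zeta\phi)$ is the operator with coefficients~\eqref{eq:triple}. Hence $L_\alpha W\ge h+\gamma\eps'$ for all $\alpha$. It follows that $\B[u-W]<0$ in $\Omega$, and $u-W\le0$ on $\partial\Omega$.

Suppose that $u-W-u^*$ has a positive maximum $s$. It is attained at an interior point, where $u-W-s$ touches $u^*$ from below. Since $c_\alpha\ge0$, at this point $0\le\B[u-W-s]\le\B[u-W]<0$, a contradiction. Thus $(u-u^*)_+\le W$, and the claim follows from $\zeta\le2$ as $\eps'\to0$.

For the other sign, build $W$ from $\B[u]_-$ and $u_-$. Then $\B[u+W]>0$, and touching from above gives $u^*\le u+W$.
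\end{proof}

\begin{rem}
The proof does not use the convexity of $\B$. Theorem~\ref{thm:stability} therefore also holds for Isaacs operators $\min_{\alpha'}\max_\alpha(L_{\alpha\alpha'}u-f_{\alpha\alpha'})$.
\end{rem}

\section{Overall Error Analysis}

\subsection{The Upper Bound}
Theorems~\ref{thm:opt} and~\ref{thm:stability} combine to our main result.

\begin{thm}[Complete error analysis]\label{thm:overall}
There is a polynomial constant $C_3\ge1$ such that, whenever~\eqref{eq:tau} holds, the output of Algorithm~\ref{alg} satisfies
\[
\norm{F(\cdot;\hat\theta)-u^*}_{L^1(\rho)}\le C_3\,\tau+\frac{C_3}{\tau^3}\Big(\frac{\log(e/\delta)}T\Big)^{\frac1{1200\kappa}}
\]
with probability at least $1-2\delta$.
\end{thm}

The choice $\tau=\eps/(2C_3)$ gives the cost of reaching a prescribed accuracy.

\begin{cor}\label{cor:cost}
There is a polynomial constant $C$ such that for $\eps\in(0,1)$, the conditions
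\[
\eps_p\le\frac\eps C,\qquad m\ge\frac C{\eps^2}\log\frac C{\eps\delta},\qquad T\ge\Big(\frac C\eps\Big)^{4800\kappa}\log\frac e\delta
\]
guarantee $\norm{F(\cdot;\hat\theta)-u^*}_{L^1(\rho)}\le\eps$ with probability at least $1-2\delta$.
\end{cor}

Only the number of fresh samples carries the exponent $\kappa$, so the network is strongly under-parameterized.

One step is missing for the proof. Theorem~\ref{thm:stability} asks for a uniform bound on the boundary, whereas the loss controls a mean square. We move the boundary violation into a thin interior layer.

\begin{prop}\label{prop:boundary}
Let $q=300\kappa$, $\tau\in(0,1]$, and let $u\in C^2(\overline\Omega)$ satisfy $|Ju|\le S$ for a polynomial constant $S\ge1$. Then
\[
\norm{(u-u^*)_+}_{L^q(\rho)}\le P\tau+P\tau^{-3}E_\tau(u)^{1/q}.
\]
\end{prop}

\begin{proof}
Let $r(x)$ be the distance from $x$ to $\partial\Omega$, and let $r_0=\min\{\tau/S,\,r_\Omega/(2d)\}$. On the layer $\{x\in\overline\Omega\mid r\le r_0\}$, the function $r$ is $C^2$ with $\norm{D^2r}\le2/r_\Omega$. Normal coordinates parametrize the layer by $\partial\Omega\times[0,r_0]$, with a Jacobian between $(1-\frac1{2d})^{d-1}\ge\frac12$ and $(1+\frac1{2d})^{d-1}\le2$, see~\cite[Section 14.6]{GT01}. In particular, $|\Omega|\ge r_0|\partial\Omega|/2$.

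Let $Z=\{u\ge3\tau,\ r\le r_0\}$. At the boundary point nearest to any $x\in Z$ we have $u\ge2\tau$. Thus $|Z|\le2r_0|\partial\Omega|\,\rho_\partial(u\ge2\tau)$, that is, $\rho(Z)\le4\rho_\partial(u\ge2\tau)$. By Markov's inequality, the set $Z'=Z\cup\{\B[u]\ge2\tau\}$ satisfies
\[
\rho(Z')\le4\tau^{-2}E_\tau(u).
\]

Fix a smooth $\chi\colon\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and define
\[
\tilde u\coloneqq\big(1-\chi(u/\tau-3)\,\chi(1-r/r_0)\big)\,u .
\]
Then $\tilde u\le4\tau$ on $\partial\Omega$, $|J\tilde u|\le P\tau^{-2}$, and $\tilde u=u$ outside the closed set $Z$. Hence $\B[\tilde u]_+\le2\tau+P\tau^{-2}\mathbf 1_{Z'}$ and $|u-\tilde u|\le S\mathbf 1_Z$. Theorem~\ref{thm:stability} applied to $\tilde u$ gives
\[
\norm{(u-u^*)_+}_{L^q(\rho)}\le P\tau+P\tau^{-2}\rho(Z')^{1/q},
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overall}]
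We write $|F_t-u^*|=2(F_t-u^*)_++(u^*-F_t)$. Proposition~\ref{prop:boundary} applies to $F_t$ by Lemma~\ref{lem:lin}. Together with Jensen's inequality and Theorem~\ref{thm:opt}, it yields
\[
\frac1T\sum_{t<T}\norm{F_t-u^*}_{L^1(\rho)}\le P\tau+P\tau^{-3}(C_2\beta)^{1/q}+\tau+C_2\beta\le P\tau+P\tau^{-3}\beta^{1/q}.
\]
Now expand each $F_t$ around $\hat\theta\in\Theta$ by Lemma~\ref{lem:lin}. The linear terms average to zero, so $|F(\cdot;\hat\theta)-\frac1T\sum_tF_t|\le P/\sqrt m\le P\tau$. Inserting the values of $\beta$ and $q$ finishes the proof.
\end{proof}

\subsection{A Matching Lower Bound}
The exponent $\kappa$ is not caused by gradient descent or by uniform sampling. It is necessary even if the operator is known, the control has rank one, and the points are chosen adaptively.

\begin{thm}[Optimality of the exponent]\label{thm:lower}
There are absolute constants $c_0,C_*,d_0>0$ such that the following holds. Let $d\ge d_0$, $3000\le\kappa\le d/\log d$ and $\eps=e^{-186d/\kappa}$. Take $\sigma=\sin$, $a=d$ and $p=C_*d^3$. Then there is a finite family of problems~\eqref{eq:bellman} on a common ball, which differ only in a source term $f_\alpha=f$, such that:
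\begin{enumerate}
\item Each problem satisfies Assumption~\ref{ass:pde} with this $\kappa$, with $\gamma=r_\Omega=1$ and with $c_\Omega,c_\B\le3d$. Its solution is smooth and $\eps_p\le\eps^2$.
\item Every randomized algorithm that accesses $f$ through point evaluations, and achieves $L^1(\rho)$ error at most $\eps$ with probability at least $2/3$ on each problem, needs at least
\[
e^{c_0d}\ \ge\ (d/\eps)^{c_0\kappa/372}
\]
evaluations in the worst case.
\end{enumerate}
\end{thm}

For fixed $\kappa$ and large $d$, all polynomial constants of these problems are below $1/\eps$. Corollary~\ref{cor:cost} then applies and solves them in $(d/\eps)^{\mathcal O(\kappa)}$ steps.

\begin{proof}
Set $k=3d/\kappa$, so that $20\le3\log d\le k\le d/1000$ and $\eps=e^{-62k}$. Let $\Omega$ be the ball of radius $\sqrt k$ about the origin.

\smallskip\noindent\textbf{Hidden caps.}
Hoeffding's inequality for random sign vectors shows that there are $n_*=\lfloor e^{d/(4\cdot800^2)}\rfloor$ unit vectors $\nu_j$ with $|\nu_i\cdot\nu_j|\le1/800$ for $i\ne j$. Let
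\[
z_j=10\sqrt k\,\nu_j,\qquad Z_j=\{x\in\overline\Omega\mid z_j\cdot x>k/2\}.
\]
If a point lies in $n\ge1$ of these caps, the corresponding vectors satisfy $n/20<|\sum\nu_j|\le\sqrt{n+n^2/800}$. Hence $n<800$.

\smallskip\noindent\textbf{The solutions.}
Write $\omega=k-|x|^2$, $\xi_j=z_j-x$, $G_j=e^{-|\xi_j|^2/2}$ and $w_j=\omega G_j$. On $\overline\Omega$ we have $81k\le|\xi_j|^2\le121k$, and $|\xi_i\cdot\xi_j|\le22k$ for $i\ne j$. Differentiation gives
\[
D^2w_j=G_j\big[\omega(\xi_j\xi_j^T-I)-2x\xi_j^T-2\xi_jx^T-2I\big].
\]
Consequently,
\[
U_j\coloneqq\frac{w_j-\Delta w_j}{G_j}=d(\omega+2)+\omega(1-|\xi_j|^2)+4x\cdot\xi_j .
\]
The last two terms are together at most $121k(\omega+2)$ in modulus, so
\begin{equation}\label{eq:U}
\tfrac34\,d(\omega+2)\le U_j\le\tfrac54\,d(\omega+2).
\end{equation}
Let $n_i=\xi_i/|\xi_i|$, $t_{ij}=\xi_i\cdot\xi_j/|\xi_i|^2$ and $y_i=k-z_i\cdot x$. Then
\[
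Q_{ij}\coloneqq\frac{n_i^TD^2w_j\,n_i}{G_j}=\omega|\xi_i|^2t_{ij}^2+4(y_i-\omega)t_{ij}-\omega-2 .
\]
On the set $\{z_i\cdot x\le3k/4\}$ we have $y_i\ge k/4$, so $S_i\coloneqq\omega|\xi_i|^2+4y_i\ge k(81\omega+1)$. Since $t_{ii}=1$ and $|t_{ij}|\le1/3$ for $j\ne i$, on this set
\begin{equation}\label{eq:Q}
Q_{ii}=S_i-5\omega-2\ge\tfrac9{10}S_i,\qquad Q_{ij}\le\tfrac19\omega|\xi_i|^2+\tfrac43(y_i+\omega)\le\tfrac13S_i\quad(j\ne i).
\end{equation}

\noindent\textbf{The operator.}
Choose continuous $\chi_i\colon\overline\Omega\to[0,1]$ with $\chi_i=1$ outside $Z_i$ and $\chi_i=0$ where $z_i\cdot x\ge3k/4$. For the controls $i=1,\dots,n_*$ define
\[
\Lambda_i=\chi_i\,\frac{U_i}{Q_{ii}},\qquad A_i=I+\Lambda_in_in_i^T,\qquad L_iu=u-A_i:D^2u,
\]
with $\Lambda_i=0$ where $\chi_i=0$. By~\eqref{eq:U} and~\eqref{eq:Q}, we have $0\le\Lambda_i\le3d/k=\kappa$, and hence $\D(A_i)\le\kappa$. Moreover $L_iw_j=G_j(U_j-\Lambda_iQ_{ij})$, which gives
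\[
L_jw_j=(1-\chi_j)G_jU_j,\qquad L_iw_j\ge G_j\big(U_j-\tfrac12U_i\big)>0\quad(i\ne j).
\]
Thus $f_j\coloneqq-\min_iL_iw_j$ is continuous, vanishes outside $Z_j$, and satisfies $|f_j|\le G_jU_j\le1$. The function $-w_j$ solves $\max_iL_iu=f_j$ with zero boundary values. We add the problem with source $f_0=0$ and solution $0$. Assumption~\ref{ass:pde} holds with $\zeta=1$ and the stated constants, and the solutions are unique by Theorem~\ref{thm:stability}.

\smallskip\noindent\textbf{Approximation in $\mathcal F^p$.}
Let $\vartheta'$ be standard normal in $\R^d$. Differentiating $G_j=\E\,e^{\mathrm i\vartheta'\cdot(x-z_j)}$ shows
\[
w_j(x)=\E\Big[\big(k-|z_j|^2-d+|\vartheta'|^2+2\mathrm i\,z_j\cdot\vartheta'\big)\,e^{\mathrm i\vartheta'\cdot(x-z_j)}\Big].
\]
Let $v_j$ be the same expectation restricted to the event $\vartheta'\in[-d,d]^d$. Its complement has probability at most $2de^{-d^2/2}$, so Cauchy--Schwarz gives $|J(w_j-v_j)|=\mathcal O(d^3e^{-d^2/4})$. With $\vartheta=(\vartheta',\vartheta_0)\sim\mathcal N_d$, we can write
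\[
v_j(x)=\E\big[\mathsf a(\vartheta')\cos(\vartheta'\cdot x)+\mathsf b(\vartheta')\sin(\vartheta'\cdot x)\big],\qquad|\mathsf a|,|\mathsf b|=\mathcal O(d^3).
\]
This function has the transport mapping
\[
\mathsf v(\vartheta)=\Big(0,\dots,0,\ \mathsf a(\vartheta')\frac{\cos\vartheta_0}{\E\cos^2\vartheta_0}-\mathsf b(\vartheta')\frac{\sin\vartheta_0}{\E\sin^2\vartheta_0}\Big).
\]
Hence $-v_j\in\mathcal F^p$ for a suitable $C_*$. By~\eqref{eq:epsC2}, we get $\eps_p\le e^{-d}\le\eps^2$ for large $d$.

\smallskip\noindent\textbf{Counting evaluations.}
We have $\norm{w_j}_{L^1(\rho)}\ge e^{-121k/2}\cdot\frac{2k}{d+2}>2\eps$. Consider an algorithm that makes at most $n$ evaluations, and run it on $f_0$. Its points meet at most $800n$ caps, so some cap $Z_j$ is met with probability at most $800n/n_*$. When $Z_j$ is missed, the run on $f_j$ with the same random seed returns the same function. That function cannot be $\eps$-close to both $0$ and $-w_j$. Therefore
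\[
\tfrac23+\tfrac23\le1+800\,n/n_*,
\]
which gives $n\ge n_*/2400\ge e^{c_0d}$ for suitable $c_0$ and $d_0$. Finally, $d\le1/\eps$ implies $(d/\eps)^{\kappa/372}\le e^d$.
\end{proof}

\begin{rem}[Sharpness of Theorem~\ref{thm:stability}]
The caps have equal measure, so $\rho(Z_j)\le800/n_*\le e^{-c_0d}$. In the $j$-th problem, the function $u=0$ has $L^q$ error at least $2e^{-186d/\kappa}$ and $L^q$ residual at most $e^{-c_0d/q}$. For $1\le q\le c_0\kappa/372$, the stability constant is therefore at least $e^{186d/\kappa}$. The condition $q\ge300\kappa$ is thus necessary for a dimension-free bound, up to the numerical factor.
\end{rem}

\begin{rem}[Scope]
As in~\cite{NM25}, the cost is polynomial in $d$ only if $\eps_p$ is small for a polynomial radius $p$. The training guarantee concerns stationary equations and the one-sided loss. We do not know whether it extends to the two-sided least-squares loss or to Isaacs equations, although Theorem~\ref{thm:stability} applies in both cases.
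\end{rem}

\appendix
\section*{Appendix}

For $\vartheta=(\vartheta',\vartheta_0)\in\R^{d+1}$, the jet of a single neuron is
\[
\Phi(x,\vartheta)=\big(\sigma(\vartheta\cdot\tilde x),\ \sigma'(\vartheta\cdot\tilde x)\,\vartheta',\ \sigma''(\vartheta\cdot\tilde x)\,\vartheta'\vartheta'^T\big),
\]
and $JF(x;\theta)=m^{-1/2}\sum_is_i\Phi(x,\theta_i)$. The derivatives $\partial_\vartheta\Phi$, $\partial_\vartheta^2\Phi$ and $\partial_x\partial_\vartheta\Phi$ involve only the first four derivatives of $\sigma$. They are therefore bounded by $P$ for $|x|\le c_\Omega$ and $|\vartheta|\le a\sqrt{d+1}+p$.

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Cauchy--Schwarz gives $\norm{\nabla_\theta JF}\le P$ on $\Theta$. The bound on $JF$ follows from $JF(x;\theta(0))=0$ and $|\theta-\theta(0)|\le p$. Taylor's formula, applied to each neuron, bounds the remainder by $Pm^{-1/2}\sum_i|\theta_i'-\theta_i|^2\le4Pp^2/\sqrt m$.
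\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:app}]
Let $\mathsf v$ be a transport mapping of $v$ and set $\bar\theta_i=\theta_i(0)+s_i\mathsf v(\theta_i(0))/\sqrt m$. Then $\bar\theta\in\Theta$. By Lemma~\ref{lem:lin}, $JF(x;\bar\theta)$ is within $P/\sqrt m$ of
\[
Y(x)\coloneqq\frac2m\sum_{i\le m/2}\partial_\vartheta\Phi(x,\theta_i(0))\,\mathsf v(\theta_i(0)).
\]
This is an average of independent vectors with mean $Jv(x)$, each bounded by $P$ and $P$-Lipschitz in $x$. The ball $\{|x|\le c_\Omega\}$ has a $1/m$-net with at most $(1+2c_\Omega m)^d$ points. Hoeffding's inequality and a union bound over the net and the components give $|Y-Jv|\le P\sqrt{\log(m/\delta)/m}$ on the net, with probability at least $1-\delta$. The Lipschitz bound extends this to the whole ball.
\end{proof}

\end{document}
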